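# Learning Deterministic Regular Expressions of Small Star Height from Random Words: Sample Complexity and Cryptographic Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The content models of DTDs and XML Schema Definitions are deterministic regular expressions. These cannot be learned in the limit from positive data, and probabilistic inference methods instead regard the sample as the outcome of random walks on an automaton for the target. We study the cost of exact learning from walks on the Glushkov automaton. Let $M$ bound the size of the target and the expected length of a walk, and suppose that a walk uses each edge with probability at least $1/M$. We show that a target of star height $h$ can be identified exactly from $M^{O(h+\log M)}$ random words, however often its symbols occur. For $h=O(\log M)$ this is optimal up to the constant in the exponent. Deterministic automata with two states per symbol, in contrast, need $2^{\Omega(M)}$ words. Our learner is not efficient. Assuming the subexponential hardness of Learning With Errors with binary secrets, no learner is: time $2^{M^{\Omega(1)}}$ is needed already for star height one. The lower bounds use alphabets that grow with $M$.

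## 1. Introduction

Many collections of XML documents come without a usable schema. To infer one, it is necessary to find, for each element name, a regular expression describing the sequences of children seen below it. Only positive examples are available, and the schema languages require the expression to be deterministic.

Bex, Gelade, Neven, and Vansummeren [2010a] identified two obstacles. Deterministic expressions are not learnable in the limit from positive data, and even within learnable subclasses, simple targets can require characteristic samples of exponential size. They therefore restricted attention to expressions in which each symbol occurs at most $k$ times, for small $k$, and modeled the sample as a bag of random walks. In their experiments the target was usually recovered exactly from a *covering sample*, that is, one that witnesses every edge of the target's Glushkov automaton. They asked which expressions their method can learn, and from which samples.

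The present article considers these questions for all methods at once. If a small random sample covers the target, how many random words determine it, and can it be found efficiently? We place no restriction on $k$.

### 1.1 Problem setting

Regular expressions are built from alphabet symbols by concatenation, disjunction $r+s$, option $r?$, and repetition $r^+$. We abbreviate $(r^+)?$ by $r^*$ and disregard the trivial expressions $\emptyset$ and $\varepsilon$. The symbol occurrences of $r$ are its *positions*, and $|r|$ is their number. The *star height* $h(r)$ is the nesting depth of repetitions. The sets $\mathrm{first}(r)$ and $\mathrm{last}(r)$ contain the positions that can match the first and the last symbol of a word, respectively.

The states of the *Glushkov automaton* of $r$ are its positions together with $\mathit{src}$ and $\mathit{sink}$. Its edges arise as follows.

- Each subexpression $fg$ creates the edges $\mathrm{last}(f)\times\mathrm{first}(g)$.
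- Each subexpression $f^+$ creates the edges $\mathrm{last}(f)\times\mathrm{first}(f)$.
- There are edges from $\mathit{src}$ to $\mathrm{first}(r)$, from $\mathrm{last}(r)$ to $\mathit{sink}$, and from $\mathit{src}$ to $\mathit{sink}$ if $r$ accepts the empty word.

Each position is labeled by its symbol, and $\mathit{sink}$ by an end marker. The expression is *deterministic* if no state has two successors with the same label. We then write $xu$ for the state reached from $x$ on the word $u$, if there is one.

**Definition 1.1.** A *source* $(r,\alpha)$ consists of a deterministic expression $r$ and positive transition probabilities $\alpha$ on the edges of its Glushkov automaton. It emits the labels along a random walk from $\mathit{src}$ to $\mathit{sink}$. For $M\ge2$, the source is *$M$-covering* if

1. $|r|\le M$;
2. the expected number of steps of the walk is at most $M$; and
3. the walk traverses each edge with probability at least $1/M$. □

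For such a source, $O(M\log M)$ independent words form a covering sample with high probability. A learner receives independent words from the source and *identifies* it if its output defines exactly the language of $r$.

### 1.2 Outline and Contributions

Our first result is that quasi-polynomially many words determine a target of small star height.

**Theorem 1.2.** *There is a learner that, given $M$, $h$, and $M^{O(h+\log M)}\log(2/\zeta)$ words, identifies every $M$-covering source of star height at most $h$ with probability at least $1-\zeta$. Its output is a deterministic expression of size at most $M$ and star height at most $h$.*

Beyond Definition 1.1, nothing is assumed about the alphabet, the number of occurrences of a symbol, the nesting of the other operators, or the transition probabilities. Repetitions are rarely nested deeply in real schemas [Bex et al. 2004].

Section 3 shows that the bound is optimal for $h=O(\log M)$, and that the same task for automata needs exponentially many words. The theorem thus depends on the target being an expression.

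Section 4 contains the proof. Its main ingredient is a separation theorem: two states of a covering source that accept different languages also generate noticeably different distributions. Separation of states is usually a hypothesis in the learning of probabilistic automata. Here it follows from coverage and the syntax of the expression.

Theorem 1.2 says nothing about time. Section 5 shows that the time needed is far larger than the data needed.

**Theorem 1.3.** *Suppose that Learning With Errors with binary secrets is subexponentially hard (Assumption 5.1). Then there is a $c>0$ such that no algorithm running in time $2^{M^c}$ identifies every $M$-covering source of star height one with probability $2/3$. This holds even if the output may be any program that decides membership within that time.*

The proof shows that such an algorithm cannot even tell whether the target is the single occurrence expression $(\sigma_1+\dots+\sigma_n)^*(\mathtt0+\mathtt1)$.

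## 2. Related Work

**Schema inference.** Efficient algorithms are known for single occurrence expressions [Bex et al. 2010b; Freydenberger and Kötzing 2015]. For larger $k$, Bex et al. [2010a] give an exponential-time learner in the model of Gold [1967] and a probabilistic heuristic that they validate experimentally. Definition 1.1 is a quantitative version of their random walks and covering samples.

**Probabilistic automata.** Random examples allow identification in the limit with probability one [Angluin 1988; Carrasco and Oncina 1999]. The finite-sample guarantees of Ron et al. [1998] and Clark and Thollard [2004] concern approximation of the distribution and assume that states are distinguishable. Without that assumption, Kearns et al. [1994] show that learning is as hard as learning noisy parities. The support of their distributions does not depend on the secret, so their reduction does not address identification of the language.

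**Hardness for expressions.** Attias et al. [2025] rule out polynomial-time learning of general regular expressions from labeled examples under several standard assumptions. Vardi [2026] derives the hardness of juntas and decision trees from subexponential Learning With Errors. Juntas on $O(\log n)$ of $n$ variables have small deterministic expressions. They can be learned in time $n^{O(\log n)}$, however, and therefore cannot yield Theorem 1.3.

**Techniques.** We use the star normal form of Brüggemann-Klein [1993] and heavy paths as in Sleator and Tarjan [1983]. That the last positions of a subexpression share their exits underlies the orbit property of Brüggemann-Klein and Wood [1998]. Our use of remaining length to recognize these positions resembles the length arguments of Korenjak and Hopcroft [1966].

Turning Learning With Errors into periodic labels, by Gaussian smoothing and rejection sampling, follows Bruna et al. [2021], Song et al. [2021], Gupte et al. [2022], and Diakonikolas et al. [2022]. Our addition is a distribution of frequencies under which short words are uninformative, the language depends on the secret, and every edge remains covered.

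## 3. Basic results

We begin with the lower bounds on the number of words. A deterministic *2-occurrence automaton* is a deterministic state-labeled automaton with at most two states per symbol. Definition 1.1 applies to it with the number of labeled states in place of $|r|$.

**Theorem 3.1.** *Over unrestricted alphabets, identifying all $M$-covering sources with probability $2/3$ requires*

1. *$M^{\Omega(\log M)}$ words for deterministic expressions of star height zero; and*
2. *$2^{\Omega(M)}$ words for deterministic 2-occurrence automata.*

*Proof.* If two sources have different languages and total variation distance $\Delta$, a learner that succeeds on both needs at least $1/(3\Delta)$ words.

(1) Let $A=a_1+\dots+a_n$ and $B=b_1+\dots+b_n$. Put $X_0=\mathtt0$, $Y_0=\mathtt1$, and
$$X_{j+1}=(A+c)X_j+BY_j,\qquad Y_{j+1}=AX_j+(B+c)Y_j .$$
These expressions are deterministic. Let $m=\lfloor\log_2n\rfloor$, and let every state choose its successor uniformly.

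Both $X_m$ and $Y_m$ emit $m$ independent uniform letters followed by a bit. The bit is determined by the last letter other than $c$, in the same way for both. They disagree only after $c^m$. Hence their languages differ, and $\Delta=(2n+1)^{-m}$.

Each expression has size at most $2^m(2n+2)$, and each edge is traversed with probability at least $3^{-m}(2n+1)^{-2}$. Both sources are therefore $9n^4$-covering, which gives the bound.

(2) Use the same two languages with $n=1$, arbitrary $m$, and a separate copy of the letters $a,b,c$ for each step. An automaton only has to remember the bit that would currently be emitted. This takes one state for each copy of $a$ or $b$ and at most two for each copy of $c$. There are $O(m)$ states, each edge is traversed with probability at least $1/27$, and $\Delta=3^{-m}$. □

## 4. The Learning Algorithm

The learner estimates the distribution of the source and returns the expression of a covering source that fits the estimate. The work lies in showing that this expression is exactly right. Section 4.1 studies walks inside a subexpression, Section 4.2 proves the separation theorem, and Section 4.3 assembles the learner.

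### 4.1 Random Walks inside a Subexpression

Fix an $M$-covering source $(r,\alpha)$. For a state $x$, let $D_x$ be the distribution of the word emitted after $x$, including the end marker, and let $L_x$ be its support. States $x$ and $y$ are *equivalent* if $L_x=L_y$. Their distance is
$$d(x,y)=\tfrac12\sum_w|D_x(w)-D_y(w)|.$$
The expectations of a $[0,1]$-valued function under $D_x$ and $D_y$ differ by at most $d(x,y)$. If $xu$ is defined and $yu$ is not, we put $d(xu,yu)=1$.

**Lemma 4.1.**

1. *Every transition probability is at least $M^{-2}$, and the expected number of steps from any state is at most $M^2$.*
2. *If $xa$ is defined, then $d(xa,ya)\le2M^2d(x,y)$.*
3. *For $\eta>0$, a word drawn from $D_x$ has a prefix $u$ with $d(xu,yu)>\eta$ with probability at most $2d(x,y)/\eta$.*

*Proof.* A state is visited at most $M$ times in expectation. An edge with transition probability $p$ is thus traversed with probability at most $Mp$, so $p\ge M^{-2}$. Every state is reached with probability at least $1/M$, which gives the second part of (1).

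Let $P_x(u)$ be the probability that a word from $D_x$ begins with $u$, and let $\Delta(u)=\sum_v|D_x(uv)-D_y(uv)|$. If $xu$ and $yu$ are defined, then
$$2P_x(u)\,d(xu,yu)\le\Delta(u)+|P_x(u)-P_y(u)|\le2\Delta(u).$$
If only $xu$ is defined, then $P_x(u)=\Delta(u)$. So every prefix-free set $U$ of words readable from $x$ satisfies
$$\sum_{u\in U}P_x(u)\,d(xu,yu)\le2d(x,y).$$
For (2), take $U=\{a\}$. For (3), take the prefix-minimal words with $d(xu,yu)>\eta$. □

For a subexpression $e$, an *$e$-edge* is an edge created by an operator of $e$. *Reachable in $e$* means reachable along $e$-edges. Two facts are immediate from the Glushkov construction.

- **(G1)** The edges out of positions of $e$ that are created above $e$ or lead to $\mathit{sink}$ form a product $\mathrm{last}(e)\times X_e$, for a nonempty set of states $X_e$. We call them the *exits* of $e$.
- **(G2)** An edge into a position of $e$ that is not an $e$-edge ends in $\mathrm{first}(e)$. Whatever creates this edge also joins its origin to all of $\mathrm{first}(e)$.

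We may assume that no edge is both an $e$-edge and an exit of $e$. Such an edge would be an $s$-edge from $\mathrm{last}(s)$ to $\mathrm{first}(s)$ for some subexpression $s^+$ above $e$. If it is created within $s$ by $f^+$, replace $f^+$ by $f$. If it is created by $fg$, then both $f$ and $g$ accept the empty word, and we replace $fg$ by $f+g$. In either case all the edges lost are also created by $s^+$. Repeating this yields the star normal form, with the same automaton and no greater star height.

**Lemma 4.2.** *Let $t$ be a position of $e$.*

1. *From some $s\in\mathrm{first}(e)$, the walk reaches $t$ along $e$-edges with probability at least $M^{-2}$.*
2. *If $t$ is reachable from $x$ in $e$, the walk from $x$ reaches $t$ along $e$-edges with probability at least $M^{-4}$.*

*Proof.* (1) Let $p$ be the largest of these probabilities over $s\in\mathrm{first}(e)$. Before any visit to $t$, the last edge that is not an $e$-edge ends in $\mathrm{first}(e)$. The expected number of visits to $\mathrm{first}(e)$ is at most $M$, so a union bound gives $1/M\le Mp$.

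(2) Assume $x\ne t$, and let $f$ be the smallest subexpression of $e$ in which $t$ is reachable from $x$. Either $f=f_1f_2$ with $x$ in $f_1$ and $t$ in $f_2$, or $f=f_1^+$, in which case we put $f_2=f_1$. The walk from $x$ almost surely reaches $\mathrm{last}(f_1)$ along $f_1$-edges. With probability at least $M^{-2}$ it then moves to the position that (1) provides for $f_2$. From there it reaches $t$ along $f_2$-edges with probability at least $M^{-2}$. □

The next lemma says that two nearby positions of a subexpression can only leave it together.

**Lemma 4.3.** *Let $x,y$ be positions of $e$ with $d(x,y)<1/(8M^4)$. Then their successors carry the same labels. For each such label, the two edges are either both $e$-edges, or both exits of $e$ with the same target.*

*Proof.* The labels agree by Lemma 4.1(2). By (G1), determinism, and symmetry, it suffices to show that $x\in\mathrm{last}(e)$ implies $y\in\mathrm{last}(e)$.

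Let $\beta=1-1/(2M^2)$ and $\varphi(g)=\mathbb E_{w\sim D_g}\beta^{|w|}$. By Lemma 4.1(1), every state has $\varphi(g)\ge1-(1-\beta)M^2=1/2$. Choose $z\in X_e$ with $\varphi(z)$ maximal, and let $a$ be its label. A walk from a position $g$ of $e$ must take an exit, which costs at least one step. Hence $\varphi(g)\le\beta\varphi(z)$.

Suppose $x\in\mathrm{last}(e)$ and $y\notin\mathrm{last}(e)$. Then $xa=z$, whereas $ya$ is a position of $e$. Therefore
$$d(xa,ya)\ge(1-\beta)\varphi(z)\ge1/(4M^2),$$
contradicting Lemma 4.1(2). □

### 4.2 Separating Inequivalent States

**Theorem 4.4.** *In an $M$-covering source $(r,\alpha)$, inequivalent positions have distance more than $M^{-100N-110}$, where $N=h(r)+\lfloor\log_2|r|\rfloor$.*

The plan is to move a nearby inequivalent pair into a subexpression of half the size or of smaller star height, while increasing its distance by only a polynomial factor.

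Put $Q=M^{10}$ and fix $\delta>0$ with $Q^{11}\delta\le1$. Call two states *$j$-close* if their distance is at most $\delta_j=Q^j\delta$. Lemma 4.3 applies to all 10-close pairs. A *$j$-conflict* is a pair of $j$-close inequivalent positions.

**Lemma 4.5.** *Let $j\le9$, and let $x,y$ be $j$-close positions of $e$.*

1. *Every position reachable from $x$ in $e$ is $(j+1)$-close to a position reachable from $y$ in $e$.*
2. *If $(x,y)$ is a conflict, there are words $u,v$ such that $xu=xv$ and $(yu,yv)$ is a $(j+1)$-conflict. On each of these words, the walks from $x$ and $y$ use only $e$-edges and stay $(j+1)$-close.*

*Proof.* Let $g$ be reachable from $x$ in $e$, and put $\eta=4M^4\delta_j$. A word from $D_x$ leads through $g$ along $e$-edges with probability at least $M^{-4}$. By Lemma 4.1(3), it takes the two walks to distance more than $\eta$ with probability at most $M^{-4}/2$. So some word $u_g$ leads from $x$ to $g$ along $e$-edges and keeps the walks within $\eta$. By Lemma 4.3, the walk from $y$ also uses only $e$-edges. Put $\pi(g)=yu_g$, taking $u_x$ to be empty. This proves (1).

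For an $e$-edge from such a $g$ to $ga$, consider $u=u_ga$ and $v=u_{ga}$. We have $xu=xv$, $d(xu,yu)\le2M^2\eta$, and $d(xv,yv)\le\eta$. Since $(2M^2+1)\eta\le\delta_{j+1}$, these words satisfy (2) unless $\pi(g)a$ and $\pi(ga)$ are equivalent.

Suppose they are equivalent for every such edge. We show by induction on $|w|$ that $w\in L_g$ if and only if $w\in L_{\pi(g)}$, for all reachable $g$. Neither language contains the empty word, so let $w=aw'$. If $a$ is unavailable at $g$ or labels an exit, the claim follows from Lemma 4.3. Otherwise
$$w'\in L_{ga}\iff w'\in L_{\pi(ga)}\iff w'\in L_{\pi(g)a}.$$
Hence $x$ is equivalent to $\pi(x)=y$, a contradiction. □

Part (2) moves a conflict into the region reachable from either of its members. Applying it at every level of the syntax tree would lose an exponential factor. The following lemma lets us skip levels: if the beginning of a subexpression is imitated outside it, then so is all of it.

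**Lemma 4.6.** *Let $f$ be a subexpression of $e$. If every position in $\mathrm{first}(f)$ is 2-close to a position of $e$ outside $f$, then every position of $f$ is 4-close to a position of $e$ outside $f$.*

*Proof.* Let $t$ be a position of $f$. Let $T$ be its connected component in the graph that joins 3-close positions of $e$. All members of $T$ are within $M\delta_3\le\delta_4$ of $t$. Suppose, for contradiction, that $T$ lies inside $f$.

Let $\beta=1-1/(2M^4)$. For a position $g$ of $e$ and a word $w$, follow $w$ from $g$ for as long as it uses $e$-edges. Put $H_g(w)=\beta^\tau$ if this walk first meets $T$ after $\tau\ge0$ steps, and $H_g(w)=0$ if it does not meet $T$. Let $\psi(g)=\mathbb E_{w\sim D_g}H_g(w)$.

Choose $s\in\mathrm{first}(f)$ with $\psi(s)$ maximal. By Lemmas 4.2(1) and 4.1(1),
$$\psi(s)\ge M^{-2}-(1-\beta)M^2=1/(2M^2).$$
Let $s'$ be a position of $e$ outside $f$ that is 2-close to $s$. To meet $T$, a walk from $s'$ must first enter $\mathrm{first}(f)$, which costs at least one step. Thus $\psi(s')\le\beta\psi(s)$, and
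$$\psi(s)-\psi(s')\ge1/(4M^6).$$

On the other hand, a word $w$ from $D_s$ keeps the walks from $s$ and $s'$ 3-close with probability at least $1-2/Q$. In that event they take their first exit of $e$ at the same time, by Lemma 4.3. Until then, one is in $T$ exactly when the other is, so $H_s(w)=H_{s'}(w)$. Consequently
$$\psi(s)-\psi(s')\le2/Q+\delta_2\le3/M^{10}<1/(4M^6),$$
a contradiction. □

Call a subexpression $f$ of $e$ *small* if $|f|\le|e|/2$ or $h(f)<h(e)$.

**Proposition 4.7.** *If $e$ contains a 0-conflict, then some small subexpression of $e$ contains a 10-conflict.*

*Proof.* Suppose not. Descend from the root of $e$, choosing at each binary operator an operand with at least half of that operator's positions. Stop at the first symbol or repetition.

Among the operands that were not chosen, let $F_1,\dots,F_{m-1}$ be the left operands of concatenations, from top to bottom. Let $E_i$ be the right operand belonging to $F_i$, and let $F_m$ be the subexpression at which we stopped. The positions of the other unchosen operands are called *side positions*.

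Every unchosen operand is small. The positions of $F_m$ also lie in a small subexpression, namely the symbol itself or the body of the repetition. So no $F_i$ contains a 10-conflict. Since the descent passes through no repetition, we have:

- an $e$-edge from a side position ends in a side position;
- an $e$-edge from $F_i$ ends in a side position or in some $F_j$ with $j\ge i$;
- $E_i$ consists of $F_{i+1},\dots,F_m$ and side positions, and all of $E_i$ is reachable in $e$ from every position of $F_i$.

*Step 1: conflicts stay away from side positions.* Suppose an 8-conflict in $e$ contains a side position. Lemma 4.5(2) gives a 9-conflict of two side positions. These lie in different unchosen operands. Let $S$ be the higher of the two operands and $e'$ its parent, which contains both positions. As $S$ is a disjunct or a right factor, no $e'$-edge leaves $S$. Lemma 4.5(2), applied to $e'$, gives a 10-conflict in $S$, which is impossible.

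Thus a position of $e$ that is 8-close to a side position is equivalent to it. By the triangle inequality:

$(*)$ No member of a 7-conflict in $e$ is 7-close to a side position.

*Step 2: some $E_j$ contains a conflict and is imitated outside itself.* The given 0-conflict $(x,y)$ has, say, $x$ in $F_i$ and $y$ in $F_j$ with $i<j$. Take $u,v$ from Lemma 4.5(2). The 1-conflict $(yu,yv)$ lies in $F_j,\dots,F_m$, but not in a single one of them. Hence $j<m$, and we may assume that $yu$ lies in one of $F_{j+1},\dots,F_m$. A second application of Lemma 4.5(2) gives a 2-conflict $(x',y')$ reachable from $yu$. By $(*)$, it lies in $F_{j+1},\dots,F_m$.

We claim that on $u$ or on $v$, one of the walks from $x$ and $y$ enters $E_j$ while the other has not yet done so. Two walks that enter $E_j$ simultaneously reach the same state, by (G2) and determinism, and coincide from then on. If the claim failed, then $xu=yu$, because $yu$ is in $E_j$. So $xv=xu$ would be in $E_j$, and hence $yv=xv=yu$. This is impossible for a conflict.

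There are therefore 1-close positions $p,p'$ of $e$ outside $E_j$ and a symbol $a$ such that an $e$-edge leads from $p$ to $pa$ in $E_j$, while $p'a$ is outside $E_j$. By (G2), $p$ has $e$-edges to all of $\mathrm{first}(E_j)$. By (G2) and determinism, $p'$ has no edge into $E_j$.

If $s\in\mathrm{first}(E_j)$ has label $b$, then Lemmas 4.3 and 4.1(2) show that $p'b$ is a position of $e$, outside $E_j$, and 2-close to $s$. By Lemma 4.6, every position of $E_j$ is 4-close to a position of $e$ outside $E_j$.

*Step 3: the conflict moves into a single $F_l$.* Let $l$ be the largest index such that $F_l$ contains a position $t$ that is not 4-close to any side position. By $(*)$, $x'$ is such a position, so $l$ exists and $l>j$.

By Step 2, $t$ is 4-close to a position $t'$ of $e$ outside $E_j$. It is not a side position, so it lies in one of $F_1,\dots,F_j$. Hence $x'$ is reachable from $t'$ in $e$. Lemma 4.5(1) gives a position $z$, reachable from $t$ in $e$, that is 5-close to $x'$.

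Now $z$ is 6-close to both $x'$ and $y'$, and it is inequivalent to at least one of them. Lemma 4.5(2) gives a 7-conflict reachable from $z$, and thus from $t$. By $(*)$ and the choice of $l$, both of its members lie in $F_l$. This is the desired contradiction. □

*Proof of Theorem 4.4.* Suppose two inequivalent positions are within $Q^{-10N-11}$. Starting with $e=r$, we can apply Proposition 4.7 a total of $N+1$ times, multiplying $\delta$ by $Q^{10}$ after each application. Each application decreases $h(e)+\lfloor\log_2|e|\rfloor$. This is impossible for a nonnegative integer that starts at $N$. □

### 4.3 The Whole Algorithm

**Corollary 4.8.** *Two $M$-covering sources of star height at most $h$ with different languages have total variation distance at least $\Delta=M^{-O(h+\log M)}$.*

*Proof.* Let $r$ and $s$ be their expressions, and let $a,b$ be new symbols. Consider $ar+bs$, where the first symbol is chosen uniformly and the walk continues as in the corresponding source. This source is $3M$-covering. Apply Theorem 4.4 to the positions $a$ and $b$. □

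We use the minimum distance estimate [Devroye and Lugosi 2001, Chapter 6]. Given $K$ candidate distributions and $O(\eta^{-2}\log(2K/\zeta))$ independent draws from an unknown distribution $D$, it selects a candidate. With probability at least $1-\zeta/2$, the total variation distance of that candidate from $D$ is at most $\eta$ plus three times that of the best candidate.

The learner proceeds as follows.

1. Read off the alphabet from the first $O(M\log(M/\zeta))$ words.
2. List the Glushkov automata of deterministic expressions over this alphabet with size at most $M$ and star height at most $h$.
3. For each automaton, divide the space of transition probabilities into boxes of side $\Delta/(10M(M+1))$. From every box that contains an $M$-covering source, take one as a candidate.
4. Run the minimum distance estimate on the remaining words with $\eta=\Delta/10$, and return the expression of the selected candidate.

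*Proof of Theorem 1.2.* Each symbol of the target appears in a word with probability at least $1/M$. Step 1 therefore finds the alphabet with probability at least $1-\zeta/2$. There are $2^{O(M\log M)}$ automata, each with at most $(M+1)^2$ edges. Hence $\log K\le M^{O(1)}\log(2/\Delta)$, and the number of words is as claimed.

Couple the walk of the target step by step with that of the candidate from its box. Each step fails with probability at most $\Delta/(10M)$, and the target makes at most $M$ steps in expectation. So the best candidate is within $\Delta/10$ of the target, and the selected one is within $4\Delta/10$. By Corollary 4.8, it has the same language as the target. □

## 5. Running time

In this section $n$ is large and *negligible* means $2^{-\Omega(n)}$. We write $\|z\|$ for the distance from $z$ to the nearest integer.

Let $q$ be an integer with $2n^2\le q\le n^{O(1)}$, and let $\chi$ be a distribution on the integers under which $|e|>q/10$ has negligible probability. An *LWE sample* for a secret $s\in\{0,1\}^n$ is a pair $(a,b)$, where $a\in\mathbb Z_q^n$ is uniform, $e\sim\chi$ is independent of $a$, and $b=\langle a,s\rangle+e\bmod q$.

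**Assumption 5.1.** For some such $q$ and $\chi$ and some $0<\gamma<1$, no algorithm running in time $2^{n^\gamma}$ distinguishes LWE samples for a uniform binary secret from uniform pairs, with advantage $1/4$ for all large $n$.

This is a standard assumption. For suitable Gaussian errors, it is supported by the reductions from worst-case lattice problems of Regev [2009] and Brakerski et al. [2013].

### 5.1 The Target Expressions

Let $s$ be neither all zeros nor all ones. Let $A$ and $B$ be the disjunctions of the symbols $\sigma_i$ with $s_i=0$ and $s_i=1$, respectively. Put $c_0=3n^6$ and $m=4n^6$. Define $r_s=R_0$ by
$$
\begin{aligned}
R_m&=(A+B)^*(\mathtt0+\mathtt1),\\
R_c&=A^*(BR_{c+1}+\mathtt0+\mathtt1)\qquad(0\le c<m,\ c\ne c_0),\\
R_{c_0}&=A^*(BR_{c_0+1}+\mathtt1).
\end{aligned}
$$
This expression is deterministic and has star height one. It accepts any word over $\sigma_1,\dots,\sigma_n$ followed by a bit, except that the bit must be $\mathtt1$ when exactly $c_0$ symbols belong to $B$.

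Let $\rho=1/(1+nm)$, and let $p$ be a function with $p(c_0)=1$ and $p(c)\in[1/3,2/3]$ for $c\ne c_0$. These determine a source for $r_s$. At each step it emits a uniform symbol $\sigma_i$ with probability $1-\rho$. Otherwise it emits the final bit, which is $\mathtt1$ with probability $p(\min(c,m))$, where $c$ counts the symbols from $B$ so far.

This source is $O(n^8)$-covering. Its size and expected length are $O(n^7)$. Each increase of $c$ happens before the final bit with probability at least $m/(m+1)$, so the count reaches $m$ with probability at least $1/3$. Every edge is therefore traversed with probability $\Omega(\rho/n)=\Omega(n^{-8})$.

The *null source* behaves in the same way but always emits a fair bit. It is an $O(n^8)$-covering source for $(\sigma_1+\dots+\sigma_n)^*(\mathtt0+\mathtt1)$.

### 5.2 Translating LWE Samples into Words

If $p(c)$ were $1/2$ for all $c\neq c_0$, the bias at $c_0$ would be visible in the frequency of the final bit. We hide it among oscillating biases at the neighboring counts.

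**Proposition 5.2.** *There is a randomized polynomial-time map from pairs $(a,b)$ to words with the following properties, up to negligible total variation distance.*

1. *For each $s$ as above, it maps an LWE sample to a word from a source for $r_s$ of the form in Section 5.1.*
2. *It maps a uniform pair to a word from the null source.*

*Proof.* We repeatedly use that a Gaussian of variance at least $n$, reduced modulo 1, is negligibly far from uniform. Indeed, its $j$th Fourier coefficient has modulus at most $\exp(-2\pi^2nj^2)$.

*The frequency.* Let $J=n^2$. Draw $\theta_0$ uniformly from
$$\{z\in[0,1):\ \|jz\|\ge1/(8J)\text{ for }1\le j\le J\},$$
a set of measure at least $3/4$. Let $\theta=\theta_0+\tau$, where $\tau$ is an independent centered Gaussian of standard deviation $n^{-5}$. Except with negligible probability, $|\tau|\le1/(16J^2)$, and then
$$\|j\theta\|\ge1/(16J)\qquad(1\le j\le J).\tag{1}$$

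*An experiment that knows the secret.* Independently of $\theta$, draw $\lambda$ from the exponential distribution with mean $m$, and then independent Poisson variables $x_1,\dots,x_n$ with mean $\lambda$. Draw independent centered Gaussians $\xi_0,\dots,\xi_n$ of standard deviation $1/n$, and $e\sim\chi$. Put
$$a_i=\lfloor q(\theta x_i+\xi_i)\rfloor\bmod q,\qquad b=\langle a,s\rangle+e\bmod q.$$
Output $x_i$ copies of each $\sigma_i$ in uniformly random order, followed by a bit. If $\lambda<n^5$, the bit is fair. Otherwise it is $\mathtt1$ exactly when
$$\|b/q+\xi_0-\theta c_0\|\le1/4.\tag{2}$$

The number of symbols before the bit equals $t$ with probability $\rho(1-\rho)^t$. Given $t$, the symbols are independent and uniform. This part of the word thus has the distribution required in Section 5.1.

*The distribution of the bit.* Let $c=\langle x,s\rangle$, and let $u_i$ be the fractional part of $q(\theta x_i+\xi_i)$. Modulo 1, the quantity inside the norm in (2) is $\theta(c-c_0)+Z$, where
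$$Z=S+\frac{e-\langle u,s\rangle}{q},\qquad S=\xi_0+\sum_{i=1}^n s_i\xi_i.$$
Given $\lambda,\theta,x$, and $S$, the vector $q(\xi_1,\dots,\xi_n)$ is Gaussian with covariance
$$\frac{q^2}{n^2}\Bigl(I-\frac{ss^{\mathsf T}}{1+\langle s,s\rangle}\Bigr)\succeq\frac{q^2}{n^2(n+1)}I\succeq nI.$$
Under this conditioning, $u$ is therefore negligibly far from uniform on $[0,1)^n$.

Define $Z^*$ like $Z$, from independent copies of $S$ and $e$ and an independent uniform $u$. Given $\lambda,\theta,x$, the law of $Z$ is negligibly far from that of $Z^*$. Given $\lambda\ge n^5$ and $x$, the bit is thus $\mathtt1$ with probability negligibly far from
$$p(c)=\Pr\bigl[\,\|\theta(c-c_0)+Z^*\|\le1/4\,\bigr].$$
This function has three properties.

- The value $1-p(c_0)$ is negligible. Except with negligible probability we have $|S|\le1/10$ and $|e|/q\le1/10$, while always $\langle u,s\rangle/q\le1/(2n)$.
- If $c\ne c_0$, then $p(c)\in[1/3,2/3]$. The variable $\theta_0(c-c_0)\bmod1$ has density at most $4/3$ and is independent of the other summands. Each half of the circle thus has probability at most $2/3$.
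- If $|c-c_0|\ge n^6$, then $|p(c)-1/2|$ is negligible, since $\tau(c-c_0)$ has variance at least $n^2$.

If $\lambda<n^5$, then $c\le\sum_ix_i\le2n^6$ except with negligible probability. By the third property, the fair bit is then also correct up to a negligible error. The same property lets us replace $p(c)$ by $p(m)$ for $c>m$. By the first property we may replace $p(c_0)$ by 1. The output of the experiment is hence negligibly far from a source of the form in Section 5.1.

*Removing the secret.* Fix $\lambda\ge n^5$ and $\theta$ satisfying (1). For $j\ne0$, the $j$th Fourier coefficient of $\theta x_i+\xi_i\bmod1$ has modulus
$$\exp\bigl(-\lambda(1-\cos2\pi j\theta)-2\pi^2j^2/n^2\bigr).$$
Since $1-\cos2\pi z\ge8\|z\|^2$, this is at most $\exp(-n/32)$ for $|j|\le J$. The sum over $|j|>J$ is negligible as well. So each $a_i$ takes every value with probability $(1\pm2^{-\Omega(n)})/q$, and the coordinates are independent.

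We can therefore run the experiment with $a$ given. On input $(a,b)$, draw $\lambda$, $\theta$, and $\xi_0$.

- If $\lambda<n^5$, draw $x$ directly and use a fair bit.
- Otherwise, for each $i$, draw $(x_i,\xi_i)$ repeatedly until it produces the given $a_i$, giving up after $2qn$ attempts. Compute the bit from $b$ by (2).

This map does not use $s$, and it gives up with negligible probability. Rejection sampling draws $x$ from its conditional distribution given $\lambda,\theta,a$. Both in the experiment and in an LWE sample, $b$ is obtained from $a$ and an independent error. This proves (1) of the proposition.

If instead $b$ is uniform and independent of $a$, then $b/q+\xi_0\bmod1$ is negligibly far from uniform, because $q\xi_0$ has variance at least $n$. It is also independent of $\lambda$, $\theta$, and $x$. This proves (2) of the proposition.

Aborting when $\lambda>nm$ or a Poisson draw exceeds $2nm$, and computing with polynomially many bits, adds a negligible error and makes the running time polynomial. □

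*Proof of Theorem 1.3.* Suppose a learner runs in time $2^{M^c}$ with $c=\gamma/9$. Translate the given pairs into words by Proposition 5.2, and run the learner with $M=O(n^8)$. Answer "LWE" if its output rejects one of the $n$ words $\sigma_i^{c_0}\mathtt0$.

The language of $r_s$ omits such a word whenever $s_i=1$, whereas the language of the null source contains them all. The two excluded secrets have negligible probability, and the translation errors over $2^{o(n)}$ words sum to $o(1)$. The test therefore has advantage at least $1/3-o(1)$ and runs in time $2^{o(n^\gamma)}$. This contradicts Assumption 5.1. □

Each symbol occurs $O(n^6)$ times in $r_s$. Under the same assumption, a learner for covering sources with at most $k$ occurrences per symbol thus cannot run in time $2^{k^{o(1)}}M^{O(1)}$.

## 6. Conclusions

For $M$-covering sources of star height $O(\log M)$, the number of random words needed for exact identification is $M^{\Theta(\log M)}$. This holds without any limit on the number of occurrences of a symbol, and it fails for automata even with two occurrences. Under Assumption 5.1, however, identification takes time $2^{M^{\Omega(1)}}$ already for star height one. For these sources, the stronger reason to restrict the number of occurrences, as Bex et al. [2010a] do, is therefore computational.

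Two questions remain open. First, we do not know whether the dependence on star height in Theorem 1.2 is necessary. Our bound is quasi-polynomial only for polylogarithmic star height, because Proposition 4.7 pays a polynomial factor for each nested repetition. Second, our lower bounds use growing alphabets, and the sources in Section 5 use finely tuned probabilities. It would be useful to know the cost of learning over a fixed alphabet, or when every state chooses its successor uniformly.
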